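\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\tth}{\tilde{\bm{\theta}}}
\newcommand{\bth}{\bar{\bm{\theta}}}
\newcommand{\matW}{\mathbf{W}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecm}{\mathbf{m}}
\newcommand{\vecn}{\mathbf{n}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Over-the-air Clustered Wireless Federated Learning: A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered wireless federated learning (CWFL) replaces the server by cluster-heads that aggregate client updates over the air and exchange models over noisy links. Its convergence theorem asserts an explicit $\cO(1/T)$ bound on the mean-square error of each cluster. We show that the theorem, as printed, is false for noiseless channels and vacuous for noisy ones. We then correct the decoding rule and give a short proof based on one contraction inequality. When the cluster losses share a minimiser, the proof yields the asserted bound, with the same learning rate and at most half the constant. Otherwise there is an additional heterogeneity term, which we show to be sharp. Finally, a relayed exchange among the cluster-heads restores the $\cO(1/T)$ rate for arbitrary heterogeneity on any connected network, without additional power or channel uses.
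\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model by alternating local stochastic gradient descent (SGD) with averaging. For smooth, strongly convex losses, the error after $T$ steps is $\cO(1/T)$. In \cite{Stich}, this is proved by following the virtual average of the client models, and \cite{Li} extends the argument to heterogeneous data.

In over-the-air (OTA) FL, the wireless channel computes the average and adds noise to it. The COTAF algorithm \cite{COTAF} retains the $\cO(1/T)$ rate by transmitting amplified model increments. Transmitting the models themselves is more demanding, and the analysis in \cite{Wei} then calls for a signal-to-noise ratio that grows quadratically in time. Without a server, link noise is usually suppressed by a decaying consensus gain \cite{Kar,Xing,Michelusi}, sometimes combined with the transmission of differences \cite{Saha}.

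In \cite{CWFL}, Madhan-Sohini, Dominic, Shah and Prasad propose clustered wireless FL (CWFL), which combines COTAF inside each cluster with a noisy exchange among cluster-heads. Their main theorem is an explicit $\cO(1/T)$ bound for every cluster. Its proof relies on lemmas stated without proof, and arrives at an error recursion with multiplier close to $2$, which does not imply decay. More recently, \cite{Zheng} states an $\cO(1/T)$ bound for a clustered scheme with noiseless links among the cluster-heads.

\noindent\textbf{Contributions:} The theorem of \cite{CWFL} needs a correction before it can be proved, so our convergence results concern corrected algorithms. We establish the following:
\begin{itemize}
\item The printed theorem has an explicit counterexample without channel noise. With channel noise, the iterates diverge and its hypotheses are never met (Proposition~\ref{prop:printed}).
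\item After a change to the decoding rule alone, the printed bound holds with a smaller constant, up to a sharp additive term that vanishes when the cluster losses share a minimiser (Theorem~\ref{thm:main}). Clients within a cluster may be arbitrarily heterogeneous.
\item If the cluster-heads also change what they transmit, each cluster converges to the global minimiser at rate $\cO(1/T)$ under arbitrary heterogeneity, though not with the printed constant (Theorem~\ref{thm:relay}).
\end{itemize}

The simplification lies in the one-step estimate. The proofs in \cite{Stich,Li,COTAF,CWFL} expand a square and control the cross terms through function values. The contraction-based analyses in \cite{Malinovsky,Larsson}, which are closest in spirit to ours, study a fixed point of the algorithm and then bound its distance from the minimiser. One can also contract at the averaged iterate (see \cite{Patel}), but this multiplies the client drift by a condition number that the printed bound does not allow. We instead apply each client's own gradient map to its model and to the minimiser, and average the differences. This needs no function values and no auxiliary fixed point. The remaining tools are standard: the drift estimate is from \cite{Stich}, its use for the pre-coder from \cite{COTAF}, and the closing induction from \cite{Li}.

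\section{System Model}

There are $K$ clients with losses $f_k:\mathbb{R}^d\to\mathbb{R}$, and $\bt^*$ denotes the minimiser of $F\triangleq\frac1K\sum_k f_k$. We fix a partition of the clients into $C$ clusters of sizes $K_c$, and write $\avg_c$ for the average over the clients $k$ of cluster $c$. The cluster losses, and the heterogeneity among them, are
\begin{equation}
F_c\triangleq\avg_c f_k,\qquad \zeta\triangleq\max_c\|\nabla F_c(\bt^*)\|.
\end{equation}
Thus $\zeta=0$ exactly when the $F_c$ share a minimiser.

\subsection{Local Training}

All clients start from a deterministic model $\bt^0$. At time $t\ge0$, client $k$ evaluates a stochastic gradient $\vecg_k^t$ at its model $\bt_k^t$ and computes
\begin{equation}
\bm\psi_k^{t+1}=\bt_k^t-\eta^t\vecg_k^t .
\end{equation}
Communication occurs at the times $\cH=\{E,2E,\dots\}$. At all other times $t\ge1$, we have $\bt_k^t=\bm\psi_k^t$.

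\subsection{Over-the-Air Aggregation}

For $t\in\cH$, client $k$ transmits $\sqrt{p^t}(\bm\psi_k^t-\bt_k^{t-E})$, where
\begin{equation}
p^t\triangleq\frac{P_1}{\max_k\Ex\|\bm\psi_k^t-\bt_k^{t-E}\|^2}
\label{eq:p}
\end{equation}
enforces the power budget $P_1$. Cluster-head $c$ rescales the received sum and adds its previous model to obtain
\begin{equation}
\tth_c^t=\avg_c\bm\psi_k^t+\frac{\mathbf w_c^t}{K_c\sqrt{p^t}},\quad \mathbf w_c^t\sim\mathcal N(0,\sigma_c^2\mathbf I_d).
\label{eq:phase1}
\end{equation}

\section{Clustered Wireless Federated Learning}

A round of CWFL has three phases, the first of which is \eqref{eq:phase1}. The second uses a symmetric, doubly stochastic matrix $\matW$ with zero diagonal. Cluster-head $j$ transmits $\sqrt{q^t}\,\tth_j^t$, where $q^t\triangleq P_2/\max_j\Ex\|\tth_j^t\|^2$, and cluster-head $c$ obtains
\begin{equation}
\mathbf r_c^t=\sqrt{q^t}\sum_jW(c,j)\tth_j^t+\mathbf v_c^t,\quad \mathbf v_c^t\sim\mathcal N(0,\kappa_c^2\mathbf I_d).
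\end{equation}
In the channel model of \cite{CWFL}, $\kappa_c^2=\sum_jW(c,j)\sigma_j^2$, and we set $\kappa^2\triangleq\max_c\kappa_c^2$. Theorem~\ref{thm:main} uses $\kappa_c^2$ only as an upper bound, so it also covers the variance $\sum_jW(c,j)^2\sigma_j^2$ of a weighted sum of independent link noises. The channel noises are independent of each other and of the past. The factors $p^t,q^t$ are deterministic, and their denominators are taken to be positive.

The decoding rule printed in \cite{CWFL} is
\begin{equation}
\bth_c^t=\tth_c^t+\mathbf r_c^t/\sqrt{q^t}.
\label{eq:printed}
\end{equation}
Its weights sum to $2$, and its noise does not decay unless the models tend to zero. We correct both defects with a consensus gain, as in \cite{Kar}. For deterministic $\beta^t$, let
\begin{equation}
\begin{gathered}
\bth_c^t=(1-\beta^t)\tth_c^t+\beta^t\,\mathbf r_c^t/\sqrt{q^t},\\
0\le\beta^t\le\min\big(1,\sqrt{q^t/p^t}\big).
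\end{gathered}
\label{eq:corrected}
\end{equation}
This rule needs only $p^t$ and $q^t$, which the cluster-heads already use.

The third phase is an error-free broadcast that sets $\bt_k^t=\bth_c^t$ throughout cluster $c$. For $t\notin\cH$, we define $\tth_c^t=\bth_c^t=\avg_c\bt_k^t$ and $\beta^t=0$. Hence $\bth_c^t=\avg_c\bt_k^t$ for all $t$.

\section{Convergence of CWFL}

We work under the assumptions of \cite{CWFL}:
\begin{itemize}
\item[A1.] Each $f_k$ is $L$-smooth and $\mu$-strongly convex.
\item[A2.] Given the past, $\vecg_k^t$ has mean $\nabla f_k(\bt_k^t)$. Further, $\Ex\|\vecg_k^t-\nabla f_k(\bt_k^t)\|^2\le\alpha_k^2$.
\item[A3.] $\Ex\|\vecg_k^t\|^2\le G^2$ for all $k$ and $t$.
\end{itemize}
We impose A3 only along the iterates, since a bound on all of $\mathbb{R}^d$ contradicts A1 \cite{Nguyen}. Section~\ref{sec:G} shows that a finite $G$ always exists for the corrected algorithms. Throughout,
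\begin{equation}
\gamma=\max\big(E,\tfrac{12L}{\mu}\big),\qquad \eta^t=\tfrac{2}{\mu(t+\gamma)}.
\end{equation}

The assertion of \cite[Theorem 1]{CWFL} is that, for each cluster $c$,
\begin{equation}
\Ex\|\tth_c^T-\bt^*\|^2\le\frac{2\max(4Q_1,\mu^2\gamma\|\bt^0-\bt^*\|^2)}{\mu^2(T+\gamma-1)}.
\label{eq:claim}
\end{equation}
Here, with $\omega_c\triangleq C\sum_jW(c,j)^2$,
\begin{align*}
Q_1&=3\omega_cP_2A+8E^2G^2+6L\Gamma+\tfrac{1}{K_c}\avg_c\alpha_k^2\\
&\quad+\tfrac{4d\sigma_c^2E^2G^2}{P_1K_c^2}+d\kappa_c^2A,\\
A&=\tfrac{8E^2G^2}{P_1P_2}\big(\omega_cP_2+d\kappa^2+P_1+\tfrac{1}{2K_c}\mathbf 1_{t\in\cH}\big),
\end{align*}
and $\Gamma=\min F-\frac1K\sum_k\min f_k\ge0$ as in \cite{COTAF}.

\begin{theorem}\label{thm:main}
Under A1--A3, CWFL with the decoding rule \eqref{eq:corrected} satisfies, for every cluster $c$ and every $T\ge0$,
\begin{equation}
\Ex\|\tth_c^T-\bt^*\|^2\le\frac{\max(4Q_0,\mu^2\gamma\|\bt^0-\bt^*\|^2)}{\mu^2(T+\gamma)}+\frac{\zeta^2}{\mu^2},
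\label{eq:main}
\end{equation}
where
\[
Q_0\triangleq5E^2G^2+\tfrac{4dE^2G^2}{P_1}\big(\tfrac{\sigma_c^2}{K_c^2}+2\kappa^2\big)\le Q_1 .
\]
In particular, \eqref{eq:claim} holds whenever $\zeta=0$.
\end{theorem}

\begin{proof}
Write $\eta=\eta^t$, $D=4E^2G^2$, and
\[
a_j^t=\Ex\|\tth_j^t-\bt^*\|^2,\qquad b_j^t=\Ex\|\bth_j^t-\bt^*\|^2 .
\]

\emph{Drift.} Let $s$ be a multiple of $E$ with $s\le t\le s+E$. Since $\gamma\ge E$, we have $\eta^s\le2\eta$. Minkowski's inequality and A3 give
\begin{equation}
\Ex\big\|\textstyle\sum_{r=s}^{t-1}\eta^r\vecg_k^r\big\|^2\le D\eta^2 .
\label{eq:drift}
\end{equation}
The clients of a cluster agree at time $s$, and an average minimises the mean squared distance. Hence, for all $t$,
\begin{equation}
\avg_j\Ex\|\bt_k^t-\bth_j^t\|^2\le D\eta^2 .
\label{eq:spread}
\end{equation}
For $t\in\cH$, combining \eqref{eq:drift} with \eqref{eq:p} and \eqref{eq:corrected} gives
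\begin{equation}
(\beta^t)^2/q^t\le1/p^t\le D\eta^2/P_1 .
\label{eq:power}
\end{equation}

\emph{Local step.} The map $\phi_k(\bt)=\bt-\eta\nabla f_k(\bt)$ is $(1-\mu\eta)$-Lipschitz (Lemma~\ref{lem:contract}). Since $\avg_j\phi_k(\bt^*)=\bt^*-\eta\nabla F_j(\bt^*)$,
\[
\|\avg_j\phi_k(\bt_k^t)-\bt^*\|\le(1-\mu\eta)\avg_j\|\bt_k^t-\bt^*\|+\mu\eta\,\tfrac{\zeta}{\mu}.
\]
The right side is a convex combination, so by Jensen's inequality its square is at most
\[
(1-\mu\eta)\avg_j\|\bt_k^t-\bt^*\|^2+\eta\zeta^2/\mu .
\]
The average here equals $\|\bth_j^t-\bt^*\|^2+\avg_j\|\bt_k^t-\bth_j^t\|^2$, whose mean is at most $b_j^t+D\eta^2$ by \eqref{eq:spread}.

Now $\tth_j^{t+1}$ is $\avg_j\phi_k(\bt_k^t)$ plus sampling noise and, if $t+1\in\cH$, channel noise. Each noise is centred given what precedes it, so the second moments add. The sampling noise contributes at most $\eta^2G^2$. Bounding the channel noise by \eqref{eq:power} and $\eta^{t+1}\le\eta$, we obtain
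\begin{equation}
a_j^{t+1}\le(1-\mu\eta)b_j^t+\tfrac{\eta\zeta^2}{\mu}+\eta^2\big(D+G^2+\tfrac{dD\sigma_j^2}{P_1K_j^2}\big).
\label{eq:local}
\end{equation}

\emph{Consensus step.} Rule \eqref{eq:corrected} is a convex combination of models plus independent centred noise. By Jensen's inequality and \eqref{eq:power},
\begin{equation}
b_j^t\le(1-\beta^t)a_j^t+\beta^t(\matW\veca^t)_j+\eta^2dD\kappa^2/P_1 .
\label{eq:mix}
\end{equation}
This holds trivially for $t\notin\cH$.

\emph{Recursion.} Fix $c$. For $\veca\in\mathbb{R}_+^C$, let
\[
M(\veca)=\max\{a_c,\ \max\nolimits_j(\matW\veca)_j\}.
\]
The function $M$ is monotone and sublinear. Since $\matW$ is stochastic, $M(\mathbf 1)=1$ and $M(\matW\veca)\le M(\veca)$. On the vector $(\sigma_j^2/K_j^2)_j$, it is at most $\sigma_c^2/K_c^2+\kappa^2$. Applying $M$ to \eqref{eq:local} and \eqref{eq:mix}, we find that $\delta^t=M(\veca^t)-\zeta^2/\mu^2$ obeys
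\[
\delta^{t+1}\le(1-\mu\eta^t)\delta^t+(\eta^t)^2Q_0 .
\]
As $\delta^0\le\|\bt^0-\bt^*\|^2$ and $a_c^T\le M(\veca^T)$, Lemma~\ref{lem:recursion} gives \eqref{eq:main}.

Finally, $\omega_c\ge1$ by the Cauchy--Schwarz inequality, so $3\omega_cP_2A\ge24dE^2G^2\kappa^2/P_1$. Thus the first, second and fifth terms of $Q_1$ already sum to at least $Q_0$.
\end{proof}

The function $M$ serves only to recover a cluster-specific constant. For the rate alone, $\max_ja_j$ suffices. The proof used two textbook facts, which we now state and prove.

\begin{lemma}\label{lem:contract}
(Contraction): If $f$ is $L$-smooth and $\mu$-strongly convex, and $0<\eta\le1/L$, then $\bt\mapsto\bt-\eta\nabla f(\bt)$ is $(1-\mu\eta)$-Lipschitz.
\end{lemma}
\begin{proof}
For $f\in C^2$, the Jacobian $\mathbf I_d-\eta\nabla^2f$ is symmetric with spectrum in $[0,1-\mu\eta]$. In general, mollify $f$, which preserves $\mu$ and $L$, and pass to the limit.
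\end{proof}

\begin{lemma}\label{lem:recursion}
(Solving the recursion): If $Q\ge0$ and real numbers $\delta^t$ satisfy $\delta^{t+1}\le(1-\mu\eta^t)\delta^t+(\eta^t)^2Q$, then $\delta^t\le\nu/(t+\gamma)$, where $\nu=\max(4Q/\mu^2,\gamma\delta^0)$.
\end{lemma}
\begin{proof}
The case $t=0$ is clear. With $n=t+\gamma\ge2$, the induction step is $(1-\frac2n)\frac\nu n+\frac{\nu}{n^2}=\frac{(n-1)\nu}{n^2}\le\frac{\nu}{n+1}$.
\end{proof}

\section{Further Results}

In this section, we examine (a) the printed decoding rule, (b) the decay of the gain, (c) heterogeneity among clusters, and (d) assumption A3. None of this is needed for the proof of Theorem~\ref{thm:main}. We write $\rms(X)=(\Ex\|X\|^2)^{1/2}$ and $\sd(X)=\rms(X-\Ex X)$. Since $\mu\|\bt\|\le\|\nabla f_k(\bt)-\nabla f_k(0)\|$, assumptions A1--A3 imply, under any decoding rule, that
\begin{equation}
\rms(\bt_k^t)\le(G+\|\nabla f_k(0)\|)/\mu .
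\label{eq:bounded}
\end{equation}

\noindent\underline{Test instance}: Let $d=E=1$, $C=K=2$ and $W(1,2)=1$, with $f_1=f_2=\frac12(\theta-1)^2$ and exact gradients. Then $\theta^*=\mu=L=1$, $\zeta=0$ and $\eta^t=2/(t+12)$.

\subsection{Error of the Printed Rule Across Communication Rounds}

\begin{proposition}\label{prop:printed}
Assume A1 and A2, and decode by \eqref{eq:printed}.
\begin{itemize}
\item[(a)] If $\Ex\|\tth_c^t-\bt^*\|^2\to0$ for all $c$, then $\bt^*=0$.
\item[(b)] In the noiseless test instance with $\theta^0=-24/55$, A3 holds with $G=2$, but \eqref{eq:claim} fails.
\item[(c)] If some $\sigma_c>0$, the iterates are unbounded in mean square, and A3 fails for every $G$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Along $t\in\cH$, the model $\bth_c^t$ is bounded in mean square and its mean tends to $2\bt^*$. Hence
\[
\Ex\tth_c^{t+1}=\Ex\bth_c^t-\eta^t\Ex\nabla F_c(\bth_c^t)\to2\bt^*,
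\]
which forces $\bt^*=2\bt^*$.

(b) The sequence $x_n=-\frac{2n}{(n-1)(n-2)}$ satisfies $2x_{12}=\theta^0$ and
\[
x_{n+1}=(1-\tfrac2n)\,2x_n+\tfrac2n .
\]
Hence $\theta_k^t=2x_{t+12}$ for $t\ge0$, and $\tilde\theta_c^t=x_{t+12}$ for $t\ge1$. All gradients have modulus at most $79/55$. The left side of \eqref{eq:claim} tends to $1$, while the right side tends to $0$.

(c) For $t\in\cH$, let
\[
S^t=\sum_c\bth_c^t=2\sum_c\tth_c^t+\sum_c\mathbf v_c^t/\sqrt{q^t},\qquad \tau^t=\sd(S^t).
\]
The channel noises at time $t$ alone give
\[
(\tau^t)^2\ge\frac{4d}{p^t}\sum_c\frac{\sigma_c^2}{K_c^2}+\frac{d}{q^t}\sum_c\sigma_c^2>0 .
\]
By the definitions of $q^t$ and $p^{t+E}$, it follows that $\rms(\bth_c^t)=\cO(\tau^t)$ and $\rms(\sum_{s=t}^{t+E-1}\eta^s\vecg_k^s)=\cO(\tau^{t+E})$.

Let $V$ be the maximum of $\sd(\bt_k^s)$ over all $k$ and $t\le s<t+E$. For $t\le r\le t+E$, split $\sum_{s=t}^{r-1}\eta^s\vecg_k^s$ into its true-gradient part and its sampling-noise part. The former has $\sd$ at most $EL\eta^tV$, because $\nabla f_k$ is $L$-Lipschitz. The latter is a martingale in $r$, so its $\sd$ is largest at $r=t+E$, where it is at most $\cO(\tau^{t+E})+EL\eta^tV$. Therefore
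\[
V\le\cO(\tau^t+\tau^{t+E})+2EL\eta^tV,
\]
and $V=\cO(\tau^t+\tau^{t+E})$ for large $t$.

Apart from the true-gradient parts, $S^{t+E}$ equals $2S^t$ plus noise uncorrelated with $S^t$. Thus $\tau^{t+E}\ge2\tau^t-2CEL\eta^tV$. Since $\eta^t\to0$, we get $\tau^{t+E}\ge\frac32\tau^t$ for all large $t\in\cH$. Hence $\tau^t\to\infty$, which rules out \eqref{eq:bounded}.
\end{proof}

The lemmas of \cite{CWFL} also assume $p^{t+E}\le q^t$. The example in (b) meets this condition when $P_2=4P_1$, because $|x_{t+12}|\le2\eta^t$ and each local increment is at least $\eta^t$.

\subsection{Benefits of a Decaying Gain}

Halving the right side of \eqref{eq:printed} is not enough. Consider the test instance with $\sigma_1=\sigma_2=\sigma>0$, and allow any deterministic gains $\beta^t\in[0,1]$ in \eqref{eq:corrected}. For $t\ge1$, the error $z^t=\frac12(\tilde\theta_1^t+\tilde\theta_2^t)-1$ obeys
\[
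z^{t+1}=(1-\eta^t)\Big(z^t+\beta^t\tfrac{v_1^t+v_2^t}{2\sqrt{q^t}}\Big)+\tfrac{w_1^{t+1}+w_2^{t+1}}{2\sqrt{p^{t+1}}}.
\]
For $T\le t<2T$, we have
\[
\textstyle\prod_{s=t}^{2T-1}(1-\eta^s)=\frac{(t+10)(t+11)}{(2T+10)(2T+11)}\ge\frac14 .
\]
Independence then gives $\Ex(z^{2T})^2\ge\frac{\sigma^2}{32}\sum_{t=T}^{2T-1}(\beta^t)^2/q^t$.

Convergence to $\theta^*$ implies $q^t\to P_2$, so no constant positive gain converges. Moreover, the rate $\cO(1/T)$ forces the gains on $[T,2T)$ to have quadratic mean $\cO(1/T)$. The proof of Theorem~\ref{thm:main} admits gains of this order, since it needs only $\beta^t\in[0,1]$ and $(\beta^t)^2/q^t\le D(\eta^t)^2/P_1$.

\subsection{Results on Statistical Heterogeneity}

The term $\zeta^2/\mu^2$ in \eqref{eq:main} is sharp. Take $d=E=1$, $\theta^0=0$ and no noise. Let $\matW$ join four single-client clusters into two pairs, with loss $\frac12(\theta-1)^2$ in one pair and $\frac12(\theta+1)^2$ in the other. The pairs converge to $\pm1$ while $\theta^*=0$, so the error tends to $1=\zeta^2/\mu^2$.

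A bias persists on connected networks too. Take two clusters, one holding a client with loss $\frac12(\theta-2)^2$ and the other holding two clients with loss $\frac12(\theta+1)^2$. Again $\theta^*=0$, but the mean of the two cluster-heads tends to $\frac12$ for any gains.

To remove the bias, we replace the second phase as follows. Assume that the graph of $\matW$ is connected, and fix a rooted spanning tree. Let $\pi_j=K_j/K$. For $t\in\cH$, cluster-head $j$ forms
\[
\vecu_j^t=\tth_j^t-\lambda^t\bth_j^{t-E},\qquad\lambda^t=\tfrac{t-E+\gamma}{t+\gamma}.
\]
Partial sums of the $\pi_j\vecu_j^t$ are relayed up the tree, and the total is relayed down. This takes $2(C-1)$ channel uses, within the $C(C-1)$ allowed in \cite{CWFL}.

Each message is scaled to mean power $P_2$, suffers independent Gaussian noise of variance at most $\max_j\sigma_j^2$ per coordinate, and is scaled back. A hop therefore multiplies its $\rms$ by at most $\rho=(1+d\max_j\sigma_j^2/P_2)^{1/2}$. Hence cluster-head $c$ obtains $\sum_j\pi_j\vecu_j^t+\vecn_c^t$, where $\vecn_c^t$ is centred given everything before the relay, and
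\begin{equation}
\rms(\vecn_c^t)\le\rho^{2C}\max\nolimits_j\rms(\vecu_j^t).
\label{eq:relaynoise}
\end{equation}
It then decodes by
\begin{equation}
\bth_c^t=\lambda^t\bth_c^{t-E}+\textstyle\sum_j\pi_j\vecu_j^t+\vecn_c^t .
\label{eq:relay}
\end{equation}

\begin{theorem}\label{thm:relay}
Under A1--A3, on a connected network with any cluster sizes and any $\zeta$, rule \eqref{eq:relay} gives $\Ex\|\tth_c^T-\bt^*\|^2=\cO(1/T)$ for every cluster $c$.
\end{theorem}

\begin{proof}
The estimate \eqref{eq:drift} and the bound on $1/p^t$ in \eqref{eq:power} do not involve the second phase, so $\rms(\tth_j^t-\bth_j^{t-E})=\cO(\eta^t)$. Since $1-\lambda^t=\cO(\eta^t)$, \eqref{eq:bounded} gives $\rms(\vecu_j^t)=\cO(\eta^t)$. By \eqref{eq:relaynoise}, $\rms(\vecn_c^t)=\cO(\eta^t)$.

Subtracting two instances of \eqref{eq:relay} and telescoping, we have
\[
(t+\gamma)(\bth_c^t-\bth_j^t)=\sum_{s\in\cH,\,s\le t}(s+\gamma)(\vecn_c^s-\vecn_j^s)
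\]
for $t\in\cH$. The summands are orthogonal and have bounded second moments, so $\Ex\|\bth_c^t-\bth_j^t\|^2=\cO(\eta^t)$. Let $\vecm^t=\frac1K\sum_k\bt_k^t$. Using \eqref{eq:drift} between rounds, we get, for all $t$ and $k$,
\begin{equation}
\Ex\|\bt_k^t-\vecm^t\|^2=\cO(\eta^t).
\label{eq:consensus}
\end{equation}

By \eqref{eq:relay}, $\sum_c\pi_c\bth_c^t=\sum_c\pi_c(\tth_c^t+\vecn_c^t)$ for $t\in\cH$. Hence, for every $t$, $\vecm^{t+1}$ equals $\vecm^t-\frac{\eta^t}{K}\sum_k\nabla f_k(\bt_k^t)$ plus conditionally centred noise with $\rms$ $\cO(\eta^t)$. By Lemma~\ref{lem:contract} for $F$ and smoothness, the noiseless part lies within
\[
(1-\mu\eta^t)\|\vecm^t-\bt^*\|+\mu\eta^t\tfrac{L}{\mu K}\textstyle\sum_k\|\bt_k^t-\vecm^t\|
\]
of $\bt^*$. This is the usual one-step estimate (cf.\ \cite{Patel}). Jensen's inequality and \eqref{eq:consensus} now give
\[
\Ex\|\vecm^{t+1}-\bt^*\|^2\le(1-\mu\eta^t)\Ex\|\vecm^t-\bt^*\|^2+\cO((\eta^t)^2),
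\]
so $\Ex\|\vecm^t-\bt^*\|^2=\cO(\eta^t)$ by Lemma~\ref{lem:recursion}. The theorem follows from \eqref{eq:consensus} at time $T-1$ and $\rms(\tth_c^T-\bth_c^{T-1})=\cO(\eta^T)$.
\end{proof}

The implied constant depends on the problem data, including the factor $\rho^{2C}$. We do not claim that it matches \eqref{eq:claim}.

\subsection{The Gradient Bound}\label{sec:G}

Under either \eqref{eq:corrected} or \eqref{eq:relay}, A3 follows from A1 and A2, so neither theorem is vacuous. To see this, let $G_T^2=\max_{k,\,t<T}\Ex\|\vecg_k^t\|^2$, which is finite by induction on $T$. Up to time $T$, both proofs use only the gradients with $t<T$, and each of their second-moment bounds is at most affine in $G^2$. With $G_T$ in place of $G$, they give
\[
\Ex\|\bt_k^T-\bt^*\|^2=\cO(1+G_T^2/T),
\]
using \eqref{eq:spread} and \eqref{eq:mix} in the first case, and \eqref{eq:consensus} in the second. By A1 and A2, $\Ex\|\vecg_k^T\|^2\le B(1+G_T^2/T)$ for some $B$ independent of $T$. For $T\ge2B$, this yields $G_{T+1}^2\le\max(G_T^2,2B)$. Hence $\sup_TG_T<\infty$.

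\section{Conclusions}

As printed, CWFL cannot converge to a nonzero minimiser. With a convex decoding rule and a gain tied to the two pre-coders, its analysis reduces to the contraction of each client's gradient step and Jensen's inequality. This recovers the bound asserted in \cite{CWFL}, with a smaller constant, when the cluster losses share a minimiser, and gives a sharp additional term when they do not. On connected networks, relaying damped increments removes that term and attains the $\cO(1/T)$ rate.

\end{document}
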